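# One Policy Improvement per Deployment Is Optimal in Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor–critic methods collect a new batch of data for every policy update. In average-reward Markov decision processes (MDPs), each update contracts the optimality gap by $1-1/\bar\chi$, where $\bar\chi$ is the stationary distribution mismatch. This rate is known to be tight for policy mirror descent, but a learner that reuses its data off-policy might be much faster. We prove that no learner is. Consider a critic class that contains the action-value function of each of its own greedy policies. We show that the minimax gap after $k$ deployments is $(1-1/\bar\chi)^k$, with the exact constant. Fitted policy iteration attains it, to any accuracy, with polynomially many transitions. On instances whose parameters are polynomial in $L$, no learner with $2^{L/2}$ transitions improves on it by any fixed margin. The lower bound holds even though the uniformly random policy covers every policy, with polynomial second-moment concentrability. About $\bar\chi\log(1/\varepsilon)$ rounds of interaction are therefore necessary and sufficient for accuracy $\varepsilon$, and coverage cannot replace them.

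## 1 Introduction

Policy optimization alternates between running a policy and improving it. In continuing-control problems, such as scheduling and resource allocation, changing the running policy is often more expensive than letting it run longer. The number of *deployments*, meaning rounds of data collection, then matters as much as the number of samples.

Arda and Eryilmaz [2] recently analyzed policy mirror descent (PMD) in average-reward MDPs. Their master recursion applies to any critic and gives, up to the critic's error,
$$\Delta_k\lesssim(1-1/\bar\chi)^k .$$
Here $\Delta_k$ is the gap after $k$ updates, and $\bar\chi$ bounds the ratio between the stationary distributions of an optimal policy and of the iterates. Each update uses fresh data. They also prove that PMD cannot converge faster, and that a single critic call cannot be made cheaper.

Neither lower bound addresses whether the fresh data are needed. Their slow instance for PMD is a small tabular MDP, which can be estimated from one batch and then solved offline. A single batch with good coverage also suffices under Bellman completeness [4], or when every policy has linear action values [14, 17]. One might therefore expect the $\bar\chi\log(1/\varepsilon)$ iterations to be a computational cost that data reuse removes. We show that, under the closure condition natural to policy iteration, they are a statistical necessity.

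**Contributions.**

- **Lower bound for all learners.** No learner with $k$ deployments can guarantee a gap below $(1-1/\bar\chi)^k$ by a fixed margin, even with unlimited computation and a superpolynomial sample budget (Theorem 5.1). On the hard instances, realizability is exact and pointwise, and both the mismatch bound and the coverage bound hold for all policies.
- **Exact deployment complexity.** Fitted policy iteration attains the same gap under the same assumptions (Theorem 4.1). This determines the number of deployments that a sample-efficient learner needs (Corollary 5.2). For every $k$, the $(k+1)$-th deployment cannot be replaced by any polynomial number of extra samples.
- **A lock that preserves coverage.** Combination locks usually work by hiding states from the learner. We construct one whose states are covered by random actions and whose values are realizable. Its main tool is a resampling inequality (Lemma 5.3).

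## 2 Related work

**Rates of policy optimization.** Johnson et al. [8] show that the discount factor is the best possible rate for exact PMD. Arda and Eryilmaz [2] adapt their chain to average reward. These bounds concern a particular update rule. Our instances share the chain structure, but our bound is information-theoretic.

**One batch.** Offline learning under coverage is possible with Bellman completeness [4], with a stronger coverage condition on the transitions [16], or with trajectories and linear $Q^\pi$ for all policies [14, 17]. It can fail with isolated transitions [5]. With trajectories, evaluation can fail when only the target policy's value is realizable [7]. Optimization can fail under $Q^\star$-realizability and coverage of an optimal policy [11]. These are the closest lower bounds to ours, and all concern a single batch.

**Several batches.** Huang et al. [6] prove that $\widetilde\Omega(H)$ deployments are necessary in linear MDPs with horizon $H$. Johnson et al. [9] prove an $\Omega(\log\log d)$ batch bound for $d$-dimensional linear action values. Neither assumes that a known policy covers the others. Viano et al. [15] separate offline from interactive learning for imitation.

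| Work | Representation | Coverage | Conclusion |
|---|---|---|---|
| [4] | Bellman complete | all policies | one batch suffices |
| [14, 17] | linear $Q^\pi$, all policies | all policies | one batch suffices |
| [7] | $Q^\pi$, target policy | target policy | one batch fails for evaluation |
| [11] | $Q^\star$ | optimal policy | one batch fails |
| [6] | linear MDP | none | $\widetilde\Omega(H)$ batches |
| [2] | exact critic | mismatch $\bar\chi$ | rate $1-1/\bar\chi$ is tight for PMD |
| **This paper** | $Q^\pi$, greedy policies | all policies, and mismatch $\bar\chi$ | gap $(1-1/\bar\chi)^k$ is tight for all learners |

*Table 1: Comparison with prior work. Our coverage condition is in second moment.*

**Borrowed techniques.** Randomly planted classes of states with equal values come from Foster et al. [5]. Hidden variables that are erased by wrong actions appear in Jia et al. [7]. Our round-by-round progress argument follows Nemirovski [13] and Huang et al. [6]. The upper bound is a standard approximate policy iteration argument [12]. It uses the recursion of [2] and the exploratory burn-ins of [1].

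## 3 Problem setup and preliminaries

An MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, a kernel $P$, and costs $c(s,a)\in[0,1]$. Policies are stationary and may be randomized. A policy $\pi$ induces the kernel $P_\pi$ on states.

**Assumption 3.1 (Uniform mixing).** Every $P_\pi$ has a unique stationary distribution $d^\pi$, and $\|P_\pi^{t_{\rm mix}}(\cdot\mid s)-d^\pi\|_{\rm TV}\le1/4$ for all $s$ and $\pi$.

Transient states are allowed, as in the unichain extension of [2]. After $m$ steps, the distance to stationarity is at most $2^{-\lfloor m/t_{\rm mix}\rfloor}$ [10, Chapter 4].

**Objective.** The average cost is $\rho(\pi)=\mathbb E_{s\sim d^\pi,a\sim\pi_s}[c(s,a)]$, and the gap is $\Delta(\pi)=\rho(\pi)-\min_{\pi'}\rho(\pi')\le1$. The differential action-value function is
$$Q^\pi(s,a)=\sum_{m\ge0}\mathbb E^\pi\bigl[c(s_m,a_m)-\rho(\pi)\mid s_0=s,\ a_0=a\bigr].$$
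With $h^\pi(s)=\langle Q^\pi_s,\pi_s\rangle$, it satisfies the Poisson equation $Q^\pi=c-\rho(\pi)+Ph^\pi$. Averaging this equation under the stationary law of $\pi'$ gives the following fact.

**Fact 3.2 (Performance difference).** $\rho(\pi')-\rho(\pi)=\mathbb E_{s\sim d^{\pi'}}\langle Q^\pi_s,\pi'_s-\pi_s\rangle$.

**Assumption 3.3 (Mismatch).** For some $\bar\chi>1$, there is an optimal policy $\pi^\star$ such that $d^{\pi^\star}(s)\le\bar\chi\,d^\pi(s)$ for all $s$ and all $\pi$.

We write $\gamma:=1-1/\bar\chi$, and let $\mathrm u$ denote the uniformly random policy.

**Assumption 3.4 (Coverage).** For every $\pi$, $\sum_s d^\pi(s)^2/d^{\mathrm u}(s)\le C$, where $0/0=0$.

By Cauchy–Schwarz, a set of states with probability $\alpha$ under some policy has probability at least $\alpha^2/C$ under $\mathrm u$.

A *critic class* $\mathcal F$ is a finite list of functions $f:\mathcal S\times\mathcal A\to\mathbb R$. Each comes with a greedy policy $\pi_f$, meaning that $\pi_f(s)\in\arg\min_a f(s,a)$ for all $s$.

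**Assumption 3.5 (Closure).** For every $f\in\mathcal F$, the function $Q^{\pi_f}$ differs from some member of $\mathcal F$ by a constant.

### 3.1 Deployments

The learner knows $\mathcal S$, $\mathcal A$, $\mathcal F$ and the constants above. It interacts with one continuing trajectory from a fixed initial state.

In a *deployment*, it commits to a finite sequence of policies, one for each time step. It then observes all the resulting states, actions and costs. The sequence may depend arbitrarily on earlier deployments and on internal randomness.

A *$(k,N)$-learner* uses at most $k$ deployments and at most $N$ transitions in total, and outputs a policy $\hat\pi$. Neither the deployed policies nor $\hat\pi$ need be related to $\mathcal F$.

## 4 Upper bound by fitted policy iteration

Let $\pi^0$ be the greedy policy of any member of $\mathcal F$. For $t=0,\dots,k-1$, one deployment repeats the following $B$ times:

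1. Follow $\mathrm u$ for $m$ steps, reaching a state $s$.
2. Take a uniformly random action $a$, and then follow $\pi^t$.
3. Record $(s,a,Y)$, where $Y$ is the sum of the $H$ costs starting with $c(s,a)$.

Write $\bar f(s,a)=f(s,a)-|\mathcal A|^{-1}\sum_{a'}f(s,a')$. Choose $f_t$ to minimize $\sum(Y-\bar f(s,a))^2$ over the $f\in\mathcal F$ with $\|\bar f\|_\infty\le H$, and set $\pi^{t+1}=\pi_{f_t}$.

**Theorem 4.1 (Upper bound).** *Suppose Assumptions 3.1 and 3.3–3.5 hold, and let $\varepsilon,\delta\in(0,1)$. For suitable $B,m,H$, this learner satisfies*
$$\Delta(\pi^k)\le(1-1/\bar\chi)^k+\varepsilon$$
*with probability at least $1-\delta$. It uses $k$ deployments and*
$$N=\widetilde O\bigl(k\,\bar\chi^2\,C\,|\mathcal A|\,t_{\rm mix}^3\log(2|\mathcal F|/\delta)/\varepsilon^2\bigr)$$
*transitions.*

This learner discards each batch after one improvement step. The next section shows that doing so costs nothing in the worst case.

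## 5 Lower bound for all learners

### 5.1 Exact deployment complexity

**Theorem 5.1 (Lower bound).** *There is an absolute constant $c_0$ with the following property. Fix $\bar\chi>1$, $k\ge1$ and $\varepsilon,\delta\in(0,1)$. For every sufficiently large power of two $L$, there are $\mathcal S,\mathcal A,\mathcal F$ and a finite family of MDPs such that:*

*(i) every member satisfies Assumptions 3.1 and 3.3–3.5, with the given $\bar\chi$ and with $|\mathcal A|,\ t_{\rm mix},\ C,\ \log|\mathcal F|\le L^{c_0}$;*

*(ii) for every $(k,2^{L/2})$-learner, there is a member on which, with probability at least $1-\delta$,*
$$\Delta(\hat\pi)\ge(1-1/\bar\chi)^k-\varepsilon .$$

For fixed $\bar\chi$ and $\varepsilon$, call a learner *sample-efficient* if it attains gap at most $\varepsilon$ with probability $2/3$ whenever the assumptions hold, using a number of transitions polynomial in $|\mathcal A|$, $t_{\rm mix}$, $C$ and $\log|\mathcal F|$.

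**Corollary 5.2 (Deployment complexity).** *Suppose $\varepsilon\in(0,1)$ is not an integer power of $1-1/\bar\chi$. The least $k\ge1$ for which a sample-efficient learner with $k$ deployments exists is*
$$\left\lceil\frac{\log(1/\varepsilon)}{\log\bigl(\bar\chi/(\bar\chi-1)\bigr)}\right\rceil .$$

Indeed, if $\gamma^k<\varepsilon$, apply Theorem 4.1 at accuracy $\varepsilon-\gamma^k$. If $\gamma^k>\varepsilon$, apply Theorem 5.1 at accuracy $(\gamma^k-\varepsilon)/2$.

The fraction lies between $(\bar\chi-1)\log(1/\varepsilon)$ and $\bar\chi\log(1/\varepsilon)$. For $k=1$, the two theorems say that one improvement step with no off-policy evaluation, in the spirit of [3], is a minimax-optimal offline method in this setting.

### 5.2 Overview of the construction

The MDP cycles through levels $k+1,k,\dots,1$, and level $i$ has a secret key $\theta_i$. In each level, the agent is *live* or *dead*. A live agent makes a claim about $\theta_i$. A true claim lets it stay live. Otherwise it enters the next level live with probability about $p\approx1/\bar\chi$. Almost all time is spent in level 1, where a live agent avoids cost by making true claims. A policy that knows every key except $\theta_{k+1}$ therefore has gap about $(1-p)^k$.

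If the outcomes of claims were visible, one batch would reveal all the keys. We place the outcome in level $i$ behind a lock whose password is $\theta_{i-1}$, so that each deployment reveals one new key. Three obstacles arise.

**Obstacle 1: a lock hides states.** In an ordinary lock, the password leads to states that random actions almost never reach. This violates Assumption 3.4.

*Our approach: every policy leaves at the same rate.* The lock has $L$ blocks. A hidden coin marks half of the trajectories entering each block, and these leave before the next block. If they type the password, they leave with an outcome that reflects the claim. If they mistype, they are ejected in a way that reveals nothing about the claim. Ejections do leak the password, but only a short prefix per deployment.

**Obstacle 2: values must be realizable.** The value of a state must not depend on the hidden coin, yet it must drop after a mistyped symbol. Recording the typed string in the state would again destroy coverage.

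*Our approach: a resampled table.* The state holds one random bit for every possible password. Typing a symbol keeps the entries that agree with it and redraws the others. The value depends only on the entry of the true password. Random actions preserve the law of the table. A policy that reads the table can distort this law, but the second moment of its density grows only additively.

**Lemma 5.3 (Resampling).** *Let $z$ have independent coordinates, and let $(I_a)$ be disjoint sets of coordinates. Suppose $W_a(z)\ge0$ and $\sum_aW_a\le W$. Then $W'=\sum_a\mathbb E[W_a\mid z_{I_a}]$ satisfies*
$$\mathbb EW'\le\mathbb EW,\qquad \mathbb E[W'^2]\le\mathbb E[W^2]+(\mathbb EW)^2 .$$

**Obstacle 3: the mismatch must be at most $\bar\chi$.** Other policies do not cover the password-typing policy within a constant factor.

*Our approach: a hidden shortcut.* At the entrance of each level, one action skips the lock and has the same value as passing it. This action is chosen at random for each state, so a learner cannot find it. The optimal policy that uses it visits only states that every policy visits.

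**Remark 5.4.** The instances use two freedoms in our assumptions: a greedy policy may break ties in any fixed way, and $\pi^\star$ may be any optimal policy. The critic class is nonlinear, and the state space is doubly exponential in size. Theorem 4.1 is unaffected by these features.

## 6 Conclusion

We determined the best gap achievable with $k$ deployments under closure, coverage and bounded mismatch. It equals the gap guaranteed by $k$ steps of policy iteration. The mismatch coefficient thus measures how much interaction the problem requires, for any algorithm. It remains open whether the same bound holds for low-dimensional linear critics, or when coverage is required in supremum norm.

# Supplementary Material

**Organization.** Appendix A proves the upper bound. Appendix B constructs the hard instances. Appendix C verifies the assumptions, which is part (i) of Theorem 5.1. Appendix D proves part (ii).

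## A Proof of Theorem 4.1 (Upper bound)

Put $e_0=\varepsilon/(4\bar\chi\sqrt{C|\mathcal A|})$ and $\Lambda=\log(2k|\mathcal F|/\delta)$. Let $H\ge6t_{\rm mix}$ be the least integer with $2t_{\rm mix}2^{-\lfloor(H-1)/t_{\rm mix}\rfloor}\le e_0/4$. Set
$$B=\lceil400H^2\Lambda/e_0^2\rceil,\qquad m=t_{\rm mix}\lceil\log_2(2kB/\delta)\rceil .$$
Then $N=kB(m+H)$ has the stated order.

**Step 1: Independent samples.** Given the past, the state after each burn-in is within $\delta/(2kB)$ of $d^{\mathrm u}$ in total variation. At a total cost of $\delta/2$ in probability, we may assume that the triples in each deployment are conditionally i.i.d., with $(s,a)\sim\nu:=d^{\mathrm u}\times\mathrm u$.

**Step 2: Regression.** Let $g=\bar Q^{\pi^t}$. By mixing, $\|Q^{\pi^t}\|_\infty\le1+2t_{\rm mix}$, so $\|g\|_\infty\le H$. By closure, $g$ is one of the candidate functions $\bar f$. By mixing and the choice of $H$, $\mathbb E[Y-g\mid s,a]$ is within $e_0/4$ of a function of $s$ alone.

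For a candidate $f$, put $e=\|\bar f-g\|_{L^2(\nu)}$ and $Z=(Y-\bar f)^2-(Y-g)^2$. The function $\bar f-g$ is orthogonal in $L^2(\nu)$ to functions of $s$. Hence
$$\mathbb EZ\ge e^2-ee_0/2,\qquad |Z|\le8H^2,\qquad \mathbb E[Z^2]\le16H^2e^2 .$$
The empirical mean of $Z$ is nonpositive for $f=f_t$. By Bernstein's inequality and a union bound over $\mathcal F$, with probability at least $1-\delta/(2k)$ the error of $f_t$ satisfies
$$e^2\le ee_0/2+6eH\sqrt{\Lambda/B}+11H^2\Lambda/B .$$
Thus $e\le e_0/2+10H\sqrt{\Lambda/B}\le e_0$.

**Step 3: Recursion.** By Cauchy–Schwarz and Assumption 3.4, for any policies $\pi,\pi'$,
$$\mathbb E_{s\sim d^\pi,a\sim\pi'_s}|\bar f_t-g|\le\sqrt{C|\mathcal A|}\,e_0=\varepsilon/(4\bar\chi)=:e_1 .$$
Greediness makes $\langle f_t(s,\cdot),\pi^{t+1}_s-\pi^t_s\rangle$ nonpositive at every state. Fact 3.2 and Assumption 3.3 then give
$$\begin{aligned}
\rho(\pi^{t+1})-\rho(\pi^t)&\le\mathbb E_{d^{\pi^{t+1}}}\langle f_t,\pi^{t+1}-\pi^t\rangle+2e_1\\
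&\le\bar\chi^{-1}\,\mathbb E_{d^{\pi^\star}}\langle f_t,\pi^\star-\pi^t\rangle+2e_1\\
&\le-\Delta(\pi^t)/\bar\chi+4e_1 .
\end{aligned}$$
So $\Delta(\pi^{t+1})\le\gamma\Delta(\pi^t)+\varepsilon/\bar\chi$. Iterating from $\Delta(\pi^0)\le1$ proves the theorem. ∎

## B The hard instances

### B.1 Parameters

Fix $p\in(1/\bar\chi,1)$ with $(1-p)^k\ge\gamma^k-\varepsilon/2$. From now on, $L$ is large. The notation $o(1)$ refers to $L\to\infty$ with $p$ and $k$ fixed, uniformly over instances, policies and learners. Set
$$n=k+1,\qquad q=L^3,\qquad T=L(L+1),\qquad \eta=q^{-2},\qquad \omega=q^{-5},$$
$$\kappa=1-\omega,\qquad \xi=\frac{\eta}{(1-\eta)p},\qquad \phi=(1-\eta)(1-\xi).$$
Since $q$ is a power of two, the field $\mathbb F_q$ exists.

The lock has steps $\tau=1,\dots,T+1$. The first $T$ steps form $L$ *blocks*. Each block consists of $L$ *symbol steps*, at positions $l=1,\dots,L$, followed by one *split step*. Step $T+1$ is the *final step*.

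Define numbers $U_\tau(\zeta)$ for $\zeta\in\{0,1\}$ backwards in $\tau$. Write $\bar U_\tau=\frac1qU_\tau(1)+(1-\frac1q)U_\tau(0)$, and set
$$\begin{array}{ll}
\text{final step:}&U_{T+1}(\zeta)=\kappa\zeta;\\
\text{split step:}&U_\tau(\zeta)=\kappa\phi\,U_{\tau+1}(\zeta);\\
\text{symbol step:}&U_\tau(1)=\kappa\bigl[\eta\bar U_{\tau+1}+(1-\eta)U_{\tau+1}(1)\bigr],\qquad U_\tau(0)=\kappa\bar U_{\tau+1}.
\end{array}$$
Define $G$ and $\lambda$ by
$$G=\kappa\Bigl[\tfrac1qU_1(1)+(1-\tfrac1q)(1-\eta)G\Bigr],\qquad\lambda=\kappa\phi G .$$

Backward induction gives
$$0\le U_\tau(0)\le\bar U_\tau\le U_\tau(1)\le1,\qquad \bar U_\tau\le\frac{T+1}{q}=o(1),\qquad U_1(1)\ge(\kappa\phi)^{T+1}=1-o(1).\tag{1}$$
Solving for $G$ gives $\kappa U_1(1)/(1+q\omega+q\eta)\le G\le U_1(1)$. Hence $G$ and $\lambda$ are $1-o(1)$, and
$$\bar U_\tau/G\le\tfrac12,\qquad U_1(0)\le(1-\eta)G\le U_1(1),\qquad \lambda\le1-\eta.\tag{2}$$

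### B.2 States and transitions

An instance is indexed by two objects:

- keys $\theta=(\theta_1,\dots,\theta_n)\in(\mathbb F_q^L)^n$;
- a map $\sigma:[X]\to[q^2]$ whose fibers have equal size, where $X=q^24^L$.

An action is a pair $(a,u)\in\mathbb F_q\times[q^2]$, and we call $a$ its *symbol*. A *context* is a vector $j\in\mathbb F_q^L$, a *claim* is a pair $(j,b)\in\mathbb F_q^L\times\mathbb F_q$, and a *tag* is an element $x\in[X]$. A *table* is a function $z:\mathbb F_q^L\to\{0,1\}$. A *fresh* table has independent Bernoulli$(1/q)$ entries, and we denote its law by $\mu$.

**Level 1.** There is one live state for each context $j$, with cost $\mathbf 1\{a\ne\langle j,\theta_1\rangle\}$. There is one dead state, with cost $1-1/q$. It is the initial state.

At each step, with probability $q^{-6}$, the process enters level $n$ live. Otherwise it keeps its status, drawing a new uniform context if it is live.

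**Levels $i=2,\dots,n$.** All costs equal $1$. Each level has the following states:

- live hubs $(j,x)$ and one dead hub;
- a live room and a dead room;
- gates $(j,b,z)$;
- lock states $(\tau,j,b,z,x)$.

Entering such a level live means moving to a uniformly random live hub. Entering it dead means moving to the dead hub. Entering level 1 is defined in the same way, using its live states and dead state.

At every step in level $i\ge2$, a *bell* rings independently with probability $\omega$, and the process then enters level $i-1$. From a room, it enters with the status of that room. From any other state, it enters live with probability $p$.

We use three operations.

- To *exit with bias $v$* is to move to the live room with probability $p+(1-p)v$, and to the dead room otherwise.
- A lock state is *armed* if $\sigma(x)=1$. On every move to a lock state, the rules below decide whether it is armed, and its tag is drawn uniformly subject to that decision.
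- For $v\in[0,1]$, $\mathrm{Split}(v)$ acts as follows. If armed, exit with bias $v$. If unarmed, exit with bias $-pv$ with probability $\xi$, and otherwise *proceed*.

Write $y=\mathbf 1\{b=\langle j,\theta_i\rangle\}$ for the truth of the claim, and $\zeta=z(\theta_{i-1})$ for the password's table entry. When the bell does not ring, the action $(a,u)$ has the following effect. Claims and tables are unchanged unless stated.

1. **Room.** Stay.
2. **Dead hub.** Exit with bias $\phi G/q$.
3. **Live hub.** Set $b=a$. Perform $\mathrm{Split}(\phi Gy)$, where the hub counts as armed if $\sigma(x)=u$. Proceeding leads to the gate with claim $(j,b)$ and a fresh table.
4. **Gate.** If $a=0$, *enter*: move to lock step 1. If $a\neq0$, *redraw*: exit with bias $0$ with probability $\eta$, and otherwise replace the table by a fresh one.
5. **Symbol step $\tau$ at position $l$.** The symbol is *right* if $a=(\theta_{i-1})_l$, and *wrong* otherwise.
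   - After a right symbol, the process is ejected with probability $\eta$. Otherwise it advances and keeps its armed status.
   - After a wrong symbol, an armed process is ejected. An unarmed process advances and becomes armed with probability $\eta$.
   - *Advancing* moves to step $\tau+1$. Every entry $z(\vartheta)$ with $\vartheta_l\ne a$ is redrawn as an independent Bernoulli$(1/q)$ bit.
   - *Ejection* moves, with probability $\bar U_{\tau+1}/G$, to the gate with the same claim and a fresh table. Otherwise it exits with bias $0$.
6. **Split step $\tau$.** Perform $\mathrm{Split}(\phi\,y\,U_{\tau+1}(\zeta))$. Proceeding leads to step $\tau+1$.
7. **Final step.** Exit with bias $y\zeta$.

On arrival at the first step of a block, or at the final step, the process is armed with probability $1/2$, independently of the past.

A *pass* is an entry from a gate together with the consecutive lock states that follow it. Rules 5 and 6 imply:

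$$\text{A pass that is armed at the start of a block never gets beyond that block.}\tag{3}$$

### B.3 Values within a level

For a state $s$ in level $i\ge2$ and an action, write $p+(1-p)V^\pi(s,\cdot)$ for the probability of entering level $i-1$ live, when that action is taken and $\pi$ is followed afterwards.

Say that $\pi$ *holds the password* in level $i$ if it does both of the following: at gates, it enters exactly when $\zeta=1$; at symbol steps, it types the right symbol exactly when $\zeta=1$.

**Lemma B.1 (Values).** *Define $V$ outside the rooms by the table below, and in the rooms by their status.*

| State and action | $V$ |
|---|---|
| dead hub | $\lambda/q$ |
| live hub | $\lambda y$ |
| gate, enter | $\kappa yU_1(\zeta)$ |
| gate, redraw | $\kappa y(1-\eta)G$ |
| symbol step, right symbol | $\kappa y[\eta\bar U_{\tau+1}+(1-\eta)U_{\tau+1}(\zeta)]$ |
| symbol step, wrong symbol | $\kappa y\bar U_{\tau+1}$ |
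| split step or final step | $yU_\tau(\zeta)$ |

*Every policy satisfies $V^\pi\le V$. If $\pi$ holds the password, then $V^\pi=V$, and $\pi$ maximizes $V(s,\cdot)$ at every gate and lock state. The function $V$ does not depend on $\sigma$.*

*Proof.* By (1) and (2), the actions of a password holder maximize the listed values. The maximum equals $yU_\tau(\zeta)$ at lock step $\tau$. At a gate with a fresh table, its mean is $yG$.

We check the one-step equations. The bell contributes $0$ outside the rooms, which gives the factor $\kappa$. An exit with bias $v$ contributes $v$.

Consider $\mathrm{Split}(\phi v')$, where $v'$ is the value of proceeding. If armed, it yields $\phi v'$. If unarmed, it yields
$$-\xi p\,\phi v'+(1-\xi)v'=\frac{-\eta\phi+\phi}{1-\eta}\,v'=\phi v'.$$
This verifies the rows for live hubs and split steps.

An ejection yields $(\bar U_{\tau+1}/G)\,yG=y\bar U_{\tau+1}$. Advancing after a wrong symbol redraws $\zeta$, so it also yields $y\bar U_{\tau+1}$. Advancing after a right symbol keeps $\zeta$. This verifies both rows for symbol steps, whether armed or not. The other rows are immediate.

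Thus $V$ solves both the evaluation equation of a password holder and the Bellman optimality equation. Both are $\kappa$-contractions, which proves the lemma. ∎

### B.4 Flows between levels

For a policy $\pi$, let $\alpha_i^\pi$ be the probability that a cycle through the levels enters level $i$ live. Thus $\alpha_n^\pi=1$. Let $\beta_i^\pi$ be the probability that, on a live entry to level $i$, the policy plays the symbol $\langle j,\theta_i\rangle$. Lemma B.1 gives, for $i\ge2$,
$$\alpha_{i-1}^\pi\le p+(1-p)\lambda\bigl[\alpha_i^\pi\beta_i^\pi+(1-\alpha_i^\pi)/q\bigr],\tag{4}$$
with equality if $\pi$ holds the password. By (2), it follows that
$$1-\alpha_{i-1}^\pi\ge(1-p)q^{-2}.\tag{5}$$

**Lemma B.2 (Time outside the rooms).** *Start at any hub with any action, and follow any policy until the bell. Then:*

- *the expected number of steps outside the rooms is at most $2q^2$;*
- *the bell rings outside the rooms with probability at most $2q^{-3}$;*
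- *the live room is reached with probability at least $p-o(1)$.*

*Proof.* Each redraw ends the stay outside the rooms with probability at least $\eta$, so the expected number of redraws is at most $q^2$. By (2), each pass returns to a gate with probability at most $1/2$, so the expected number of passes is at most $2$. The expected time is therefore at most $1+q^2+2(T+2)\le2q^2$. Multiplying by $\omega$ gives the second claim.

Only a Split can exit with negative bias, and it does so with probability at most $\xi$. The expected number of Splits is at most $1+2L$. Hence an exit with nonnegative bias occurs with probability at least $1-2q^{-3}-(1+2L)\xi=1-o(1)$. ∎

## C Proof of Theorem 5.1(i) (The assumptions hold)

The number of actions is $q^3$.

### C.1 Mixing

Run two copies of a policy from arbitrary states. Use one shared sequence of Bernoulli$(q^{-6})$ coins, one per time step, to decide when level 1 ends. Let $J$ be the time of the first success. Then
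$$\Pr(J\le q^{5.5})\le q^{-1/2},\qquad\Pr(J>2q^6)\le e^{-2}.$$
Each copy reaches level 1 in expected time at most $kq^5$. By Markov's inequality, both do so before time $q^{5.5}$ with probability $1-o(1)$.

Outside these exceptional events, both copies leave level 1 at time $J\le2q^6$, and can be sent to the same state. Since $e^{-2}+o(1)\le1/4$, Assumption 3.1 holds with $t_{\rm mix}=2q^6$.

### C.2 Closure

For $\psi\in(\mathbb F_q^L)^n$, let $\pi_\psi$ be the deterministic policy that acts as if the keys were $\psi$:

- on a live entry to level $i$, and at all live states of level 1, it plays the symbol $\langle j,\psi_i\rangle$;
- at a gate of level $i$, it plays $0$ if $z(\psi_{i-1})=1$, and $1$ otherwise;
- at position $l$ in level $i$, it plays $(\psi_{i-1})_l$ if $z(\psi_{i-1})=1$, and $(\psi_{i-1})_l+1$ otherwise.

It always uses $u=1$, and it plays the symbol $0$ in all other states.

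**Step 1: The form of $Q^\pi$.** Fix an instance $(\theta,\sigma)$, and let $\pi=\pi_\psi$ and $\rho=\rho(\pi)$. Let $h_i^+$ and $h_i^-$ be the means of $h^\pi$ on a live and on a dead entry to level $i$. Put $D_i=h_i^--h_i^+$.

Sum the Poisson equation until the end of the current level. In level $i\ge2$, this gives
$$Q^\pi=\frac{1-\rho}{\omega}+h_{i-1}^--D_{i-1}\bigl(p+(1-p)V^\pi\bigr).\tag{6}$$
In level 1, it gives
$$h_1^-=q^6(1-1/q-\rho)+h_n^+,\qquad D_1=q^6(\beta_1^\pi-1/q).\tag{7}$$
Moreover, $Q^\pi=h_1^++c-(1-\beta_1^\pi)$ at the live states of level 1, and $Q^\pi=h_1^-$ at its dead state.

**Step 2: A wrong key makes the status irrelevant.** Let $\ell\in\{0,\dots,n\}$ be the largest index such that $\psi_i=\theta_i$ for all $i\le\ell$. A nonzero linear form in a uniform $j$ is uniformly distributed. So $\beta_i^\pi=1$ if $\psi_i=\theta_i$, and $\beta_i^\pi=1/q$ otherwise.

In every level $i\ge2$ with $i\le\ell+1$, the policy holds the password. There, (6) and Lemma B.1 give
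$$D_i=(1-p)\lambda(\beta_i^\pi-1/q)D_{i-1}.$$
Together with (7), this shows that $D_1,\dots,D_\ell$ are positive numbers that do not depend on $\psi,\theta,\sigma$, and that $D_{\ell+1}=0$ if $\ell<n$. By (6), $D_{i-1}=0$ implies $D_i=0$. Hence $D_i=0$ for all $i>\ell$.

**Step 3: The critic class.** Evaluate (6) at the dead hubs, where $V^\pi=\lambda/q$, and combine these equations with (7) and $h_n^+=h_n^--D_n$. This gives a linear equation for $\rho$ with the nonzero coefficient $q^6+k/\omega$. So the numbers $D_i$ determine $\rho$ and all differences $h_i^\pm-h_1^-$.

In every level $i\geq2$, either $D_{i-1}=0$ or $V^\pi=V$. Consequently, $Q^{\pi_\psi}-h_1^-$ depends only on $(\ell,\theta)$. Call it $f_{\ell,\theta}$, and let $\mathcal F$ list these functions for all $\ell$ and $\theta$. This list is the same for all instances, and $\log|\mathcal F|\le\log(n+1)+nL\log q$.

Every $D_i$ is nonnegative. By (6), Lemma B.1 and the formula in level 1, the policy $\pi_\theta$ is greedy for $f_{\ell,\theta}$. We take it as the associated greedy policy. Every associated policy is then some $\pi_\psi$, so Assumption 3.5 holds.

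### C.3 Mismatch

In the instance $(\theta,\sigma)$, the policy $\pi_\theta$ is greedy for its own action-value function. By Fact 3.2, it is optimal, and so is every policy that is greedy for $Q^{\pi_\theta}$.

Let $\pi^\star$ agree with $\pi_\theta$, except that it uses $u=\sigma(x)$ at live hubs. Since $Q^{\pi_\theta}$ does not depend on $u$, this policy is optimal. It is always armed at a live hub, so it never reaches a gate. It also attains equality in (4) with $\beta_i=1$. Writing $\alpha_i^\star$ for its live probabilities, downward induction gives $\alpha_i^\pi\le\alpha_i^\star$ for every $\pi$.

Let $w^\pi(s)$ be the expected number of visits to $s$ in one cycle. The mean cycle length is $q^6+kq^5$ for every policy, so $d^\pi=w^\pi/(q^6+kq^5)$. We compare $w^{\pi^\star}$ and $w^\pi$ on the states that $\pi^\star$ visits.

- **Live hubs, live rooms and live states of level 1.** By Lemma B.2, $\pi$ reaches each of these groups with probability at least $p-o(1)$. Given that it does, the expected visits do not depend on $\pi$. The ratio is at most $1/(p-o(1))\le\bar\chi$.
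- **Dead hubs and the dead state.** The ratio is at most $1$, because $1-\alpha_i^\star\le1-\alpha_i^\pi$.
- **The dead room of level $i$.** The policy $\pi^\star$ reaches it with probability at most $1-\alpha_{i-1}^\star\le1-\alpha^\pi_{i-1}$. By Lemma B.2, $\pi$ reaches it with probability at least $1-\alpha^\pi_{i-1}-2q^{-3}$. By (5), the ratio is at most $1+o(1)\le\bar\chi$.

This proves Assumption 3.3.

### C.4 Coverage

*Proof of Lemma 5.3.* The first inequality is immediate. The summands of $W'$ depend on disjoint sets of coordinates, so they are independent. Therefore
$$\mathbb E[W'^2]=\sum_a\operatorname{Var}\bigl(\mathbb E[W_a\mid z_{I_a}]\bigr)+(\mathbb EW')^2\le\sum_a\mathbb E[W_a^2]+(\mathbb EW)^2 .$$
Finally, $\sum_aW_a^2\le W^2$, because the $W_a$ are nonnegative. ∎

It suffices to show that $\sum_sw^\pi(s)^2/w^{\mathrm u}(s)\le q^{O(1)}$. Group the states by level, kind and lock step. There are $O(kT)$ groups. On each group, we take densities with respect to the law under which contexts, claims and tags are uniform and the table is fresh, all independently.

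**Step 1: States outside the locks.** The dead hub of level $n$ is never visited. On all other hubs, on the rooms, and in level 1, every $w^\pi$ has a constant density on each group. By Lemma B.2 and (5), this density lies between $q^{-3}$ and $q^6$.

At a gate, the table is always fresh. Each claim is made with probability at most $q^{-L}$, which is $q$ times its reference probability. By Lemma B.2, the density of $w^\pi$ on gates is at most $2q^3$. The density of $w^{\mathrm u}$ on gates is at least $(p-o(1))\kappa\phi\ge p/2$. So all these groups contribute $q^{O(1)}$.

**Step 2: Locks under the uniform policy.** Consider a step in block $r$, counting the final step as block $L+1$. Restrict attention to the pass that starts at the first gate visit. It starts with conditional probability $\kappa/q$.

Under $\mathrm u$, the symbols, the armed status and the continuation of this pass are independent of the claim and of all table draws. Conditionally on them, the claim is uniform and the table has law $\mu$.

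An unarmed pass continues unarmed with probability $\kappa(1-\eta)$ at each symbol step, and proceeds with probability $\kappa(1-\xi)$ at each split step. So it reaches the given step unarmed with probability at least $(1-o(1))2^{-r}$.

It reaches that step armed with probability at least $(1-o(1))\eta2^{-r}$. At the start of a block, this follows from the fair coin. At any other step, it follows from a wrong symbol at the preceding step. Hence $w^{\mathrm u}$ has density at least $q^{-4}2^{-r}$ on this group.

**Step 3: Locks under an arbitrary policy.** Fix a claim. Consider the density of visits at a lock step as a function of the table, with the tag summed out.

Suppose a part of the visit measure has density $W$ at a symbol step with position $l$. Let $W_a$ be the density of the portion that types $a$ and advances. Its density at the next step is $\mathbb E[W_a\mid z_{I_a}]$, where $I_a=\{\vartheta:\vartheta_l=a\}$. These sets are disjoint, so Lemma 5.3 applies. A split step can only decrease the density.

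Let $M_r$ and $S_r$ be the first and second moments of the total density at the start of block $r$. Put $M=2q^3$. By Step 1, $M_1\le M$ and $S_1\le M^2$.

By (3), only the initially unarmed part can reach block $r+1$. Its density is exactly half of the total density. Applying Lemma 5.3 to it $L$ times gives
$$M_{r+1}\le M_r/2,\qquad S_{r+1}\le(S_r+LM_r^2)/4 .$$
Thus $M_r\le M2^{1-r}$ and $S_r\le(1+(r-1)L)M^24^{1-r}$. Applying Lemma 5.3 to the total density shows that its second moment is at most $(1+rL)M^24^{1-r}$ at every step of block $r$.

Given the claim, the table and the armed status, the tag is uniform on at least an $\eta$ fraction of $[X]$. Restoring the tag therefore multiplies the density by at most $q^2$. By Step 2, the group contributes at most
$$q^42^r\cdot q^4(1+rL)M^24^{1-r}\le q^{O(1)} .$$
This proves Assumption 3.4 with $C\le L^{O(1)}$, and completes part (i). ∎

## D Proof of Theorem 5.1(ii) (No learner is faster)

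Let $N=2^{L/2}$. Draw $\theta$ and $\sigma$ independently and uniformly.

**Step 1: The gap is controlled by the last key.** For any policy $\pi$, inequality (4) gives
$$\alpha_{n-1}^\star-\alpha_{n-1}^\pi\ge(1-p)\lambda(1-\beta_n^\pi),$$
and, for $2\le i<n$,
$$\alpha_{i-1}^\star-\alpha_{i-1}^\pi\ge(1-p)\lambda(1-1/q)(\alpha_i^\star-\alpha_i^\pi).$$
The mean cost in level 1 is at least $1-\alpha_1^\pi-(1-\alpha_1^\pi)/q$, with equality for $\pi^\star$. Level 1 takes a $1-o(1)$ fraction of the time, and the other levels cost the same under every policy. Since $n-1=k$,
$$\Delta(\pi)\ge(1-o(1))(1-p)^k(1-\beta_n^\pi).\tag{8}$$
The quantity $\beta_n^\pi$ depends only on $\pi$ and $\theta_n$. We will show that $\mathbb E[\beta_n^{\hat\pi}]=o(1)$.

**Step 2: Tags carry no information.** Generate each tag in two stages. First draw its *class* in $[q^2]$. The class is uniform at a hub, equal to $1$ at an armed lock state, and uniform on $\{2,\dots,q^2\}$ at an unarmed lock state. Then draw a uniform tag from that fiber of $\sigma$. All other transitions depend on $\sigma$ only through the classes.

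Given $\theta$ and the past, including past classes, $\sigma$ is uniform among the admissible maps consistent with the tags seen. A new tag repeats an old one with probability at most $Nq^2/X$. Otherwise, by symmetry, it is uniform among the unused tags. Its conditional law is therefore within $2Nq^2/X$ of uniform in total variation.

At a total cost of $2N^2q^2/X=o(1)$, we may thus replace every observed tag by an independent uniform tag, while the hidden classes drive the dynamics as before. We work in this model from now on.

**Step 3: The observed dynamics.** Call the current block *intact* if every symbol typed in it so far is right. Given $\theta$ and the observed history, including the current action, the probability of being armed is:

- $\eta$ at a live hub;
- $1/2$ in an intact block;
- $\eta$ in a block that is not intact.

This follows by induction along the block. After a right symbol, the probability of advancing does not depend on the armed status, so the conditional probability is unchanged. After advancing on a wrong symbol, the status is a new Bernoulli$(\eta)$ draw.

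When the conditional probability is $\eta$, a symbol step without a bell ejects with probability $\eta$, whether the symbol is right or wrong. A Split then proceeds with probability $\phi$. It reaches the live room with probability
$$\eta\bigl(p+(1-p)v\bigr)+(1-\eta)\xi\bigl(p-(1-p)pv\bigr)=(1-\phi)p,$$
which does not depend on $v$. Call these key-independent rules the *null dynamics*.

In level $i\ge2$, the observed dynamics differ from the null dynamics in only three cases:

- (a) a wrong symbol in an intact block ejects with probability $1/2$;
- (b) the process is at the split step of an intact block;
- (c) the process is at the final step.

Case (a) depends only on the coordinates of $\theta_{i-1}$ up to the current position.

**Step 4: A stopped experiment.** Let $g=\lfloor L/k\rfloor$. Stop the experiment as soon as one of the following happens:

- (E1) a final step is reached;
- (E2) during some deployment $t\in\{1,\dots,k\}$, in a level $i>t$, the right symbol is typed at position $tg$ of an intact block.

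If the experiment stops, replace the learner's output by a fixed policy.

Let $\mathcal I_t$ consist of $\theta_1,\dots,\theta_t$ and the first $tg$ coordinates of each of $\theta_{t+1},\dots,\theta_k$. Let $\mathcal I_0$ be empty.

During deployment $t$, the levels $i\le t$ use only $\theta_1,\dots,\theta_t$. In a level $i>t$, cases (b) and (c) cannot occur before stopping. Case (a) and the stopping rule use only the first $tg$ coordinates of $\theta_{i-1}$.

By induction, the law of the stopped transcript through deployment $t$ depends on $\theta$ only through $\mathcal I_t$. In particular, the output of the stopped experiment is independent of $\theta_n$.

**Step 5: Stopping is unlikely.** At most $N$ passes begin. By (3), each reaches the final step with conditional probability at most $2^{-L}$. So (E1) has probability at most $2^{-L/2}$.

For (E2), fix $t$ and a level $i>t$. Condition on the learner's randomness, on $\mathcal I_{t-1}$, and on an unstopped transcript of the first $t-1$ deployments. This fixes the policies of deployment $t$ and its starting state. By Step 4, the coordinates $(t-1)g+1,\dots,tg$ of $\theta_{i-1}$ are still independent and uniform.

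For a state $s$ and a time $m$ in this deployment, run one pass from $s$ at time $m$, using the committed policies and the null dynamics. Let $\mathrm{hit}(s,m,\theta)$ be the probability that, in some block, the symbols typed at positions $(t-1)g+1,\dots,tg$ all agree with $\theta_{i-1}$. The null dynamics do not depend on the keys, so
$$\mathbb E_\theta\,\mathrm{hit}(s,m,\theta)\le Lq^{-g}.\tag{9}$$

Before stopping, only case (a) distinguishes the actual dynamics from the null dynamics. It lowers the probability of advancing from $1-\eta$ to $1/2$. Every continuation that stays in the lock is therefore at most as likely as under the null dynamics. So an actual pass from $(s,m)$ causes (E2) with probability at most $\mathrm{hit}(s,m,\theta)$.

This also covers a pass that is in progress when the deployment starts. If its block is intact, it has typed fewer than $(t-1)g$ symbols in that block, so the relevant positions are still ahead.

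Every other pass starts at a gate reached during the deployment. The time and state at which it starts may depend on $\theta$, so we bound their law uniformly in $\theta$. The table at such a gate is fresh. Its context is either the context $j_0$ of the starting state, if there is one, or one of at most $N$ new uniform contexts. Hence, for every $\theta$ and every time after the start of the deployment, the probability of being at the gate $(j,b,z)$ is at most
$$\mu(z)\bigl(\mathbf 1\{j=j_0\}+Nq^{-L}\bigr).$$
This bound does not depend on $\theta$, and its sum over gates is at most $q(N+1)$.

Sum over times and gates, add the pass from the starting state, and apply (9). A union bound over $t$ and $i$ gives
$$\Pr(\mathrm{E2})\le k^2\bigl(1+qN(N+1)\bigr)Lq^{-g}=o(1),$$
because $N^2=2^L$ and $q^{-g}=2^{-3\lfloor L/k\rfloor\log_2L}$.

**Step 6: Conclusion.** For $j\ne0$, the symbol $\langle j,\theta_n\rangle$ is uniform. A policy that is independent of $\theta_n$ therefore has $\mathbb E[\beta_n]\le1/q+q^{-L}$. By Steps 2, 4 and 5, the output of the original learner satisfies $\mathbb E[\beta_n^{\hat\pi}]=o(1)$.

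Some fixed instance $(\theta,\sigma)$ satisfies the same bound. On that instance, Markov's inequality gives $\beta_n^{\hat\pi}\le\varepsilon/4$ with probability at least $1-\delta$ for large $L$. On this event, (8) and the choice of $p$ give
$$\Delta(\hat\pi)\ge(1-o(1))(1-p)^k(1-\varepsilon/4)\ge\gamma^k-\varepsilon .\qquad∎$$
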